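\documentclass[12pt]{article}

\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\xib{\boldsymbol{\xi}}
\def\xb{{\bf x}}
\def\yb{{\bf y}}
\def\lb{\boldsymbol{l}}
\def\Xb{{\bf X}}
\def\Hb{{\bf H}}
\def\Pb{{\bf P}}
\def\one{{\bf 1}}
\def\cM{\mathcal{M}}
\def\cG{\mathcal{G}}
\def\cC{\mathcal{C}}
\def\kap{\varkappa}
\def\la{\langle}
\def\ra{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{The range of uniqueness in an extremal problem related to testing multivariate independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Nazarov and Stepanova solved a class of extremal problems on the cube $[0,1]^m$, indexed by
monotone families of boundary conditions, and deduced that certain linear tests of independence are locally
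optimal in exactly one direction. We find how far this uniqueness extends when the linear constraint is
replaced by the unweighted $L_p$-norm. Put $\kap=8/(3\pi)$ and let $m\to\infty$. For all boundary conditions of the class,
the extremal function is unique up to sign if $1\le p\le 2+(2-o(1))\kap^m$, and the relative gap between
the two largest eigenvalues of the Green operator is at least $(2-o(1))\kap^m$. An explicit example shows that
both bounds are asymptotically exact for even $m$, and exact up to a constant factor for odd $m$.
The results are applied to the local Bahadur optimality of $L_p$-tests of independence with known margins.

\bigskip
\noindent \textbf{Keywords}: Green function; spectral gap; symmetry breaking; multivariate independence;
local asymptotic optimality

\medskip
\noindent \textbf{AMS Subject Classification}: 62G10; 62G20; 35P15; 45G10
\end{abstract}

\section{Introduction}

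Suppose that we observe independent copies $\Xb_1,\ldots,\Xb_n$ of an $m$-dimensional random vector, $m\ge2$,
whose distribution function $F$ is absolutely continuous and has margins $F_1,\ldots,F_m$. The hypothesis
$$H_0:\ F\equiv F_1\cdots F_m$$
is often tested by means of an integral functional of an empirical process that vanishes on some faces of the cube $[0,1]^m$.
Nazarov and Stepanova \cite{ns} indexed the possible collections of faces by monotone families $\cM$ of subsets
of $M=\{1,\ldots,m\}$ and found the corresponding Green functions $\cG_\cM$. For linear functionals this settles the question of local
asymptotic optimality: the optimal dependence function is an integral of $\cG_\cM$ and is unique up to a factor.
They also considered integrals of the $p$th power of the process. They noted that the efficiency problem is much harder for $p\ge2$,
and that for $p=2$ it leads to the principal eigenvalue of $\cG_\cM$.

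In this paper, we ask for which $p$ the uniqueness survives in the whole class. The answer is governed by the constant
$$\kap=\frac{8}{3\pi}=0.8488\ldots$$
We prove that, as $m\to\infty$ and uniformly in $\cM$, the extremal function of the $L_p$-problem is unique up to sign for
$1\le p\le 2+(2-o(1))\kap^m$, and that the two largest eigenvalues of $\cG_\cM$ satisfy
$1-\lambda_2/\lambda_1\ge(2-o(1))\kap^m$ (Theorem 1). For even $m$ we construct a family $\cM$ which shows that
neither $\kap$ nor the factor $2$ can be improved (Theorem 2). It also follows that, for each fixed $p>2$ and large $m$,
some $L_p$-test with known margins is locally optimal in exponentially many directions (Theorem 3).

Bivariate problems of this kind were studied in \cite[Ch. 5]{nikbook} and \cite{naznik}. The spectrum of the pinned Brownian
sheet, which corresponds to $\cM=\{M\}$, was investigated in \cite{durbin} for $m=2$ and in \cite{kmt} for $m=3$;
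see \cite[Sec. 6]{naznik2}. We know of no earlier bounds on the gap, or on the range of uniqueness beyond $p=2$, that cover all $\cM$.
Uniqueness for $p\le2$ is a general property of positive kernels, cf. \cite{boyd} and \cite[Th. 2.1]{ght}.
For positive matrices, Gautier, Hein and Tudisco \cite{ght} passed this barrier by using the contraction ratio of
Birkhoff and Hopf \cite{birk, hopf}. Their criterion does not apply directly to $\cG_\cM$, whose contraction ratio equals one.

Three ideas used below are borrowed. Estimating a gap through an invariant cone goes back to \cite{birk}; see also \cite{liv}.
Treating the difference of two solutions as a sign-changing eigenfunction is familiar from the Lane--Emden equation
(see, e.g., \cite{lin}). Our example plays the role that dumbbell domains play for that equation \cite{dancer}.
The exact constants come from two further steps: a sharp reverse Cauchy inequality on the cone (Lemma 2), and a proof that the contributions
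of successive iterations of $\cG_\cM$ add up (Proposition 3).

Section 2 introduces the extremal problem. Section 3 contains the lower bound and the example, and uses no statistics.
Section 4 translates the results into statements about tests.

\section{Extremal problem with an $L_p$-constraint}

Put $I^m=[0,1]^m$ and $\one=(1,\ldots,1)$. We write $\la\cdot,\cdot\ra$ and $\|\cdot\|$ for the scalar product and the norm of $L_2(I^m)$,
$\|\cdot\|_p$ for the norm of $L_p(I^m)$, and $p'$ for the conjugate exponent. Let $\Hb^m$ be the Hilbert space of functions
$$\Omega(\xb)=\int_0^{x_1}\!\!\ldots\int_0^{x_m}\omega(\yb)\,d\yb,\qquad \omega\in L_2(I^m),$$
with the scalar product $(\Omega_1,\Omega_2)=\la\omega_1,\omega_2\ra$. It is compactly embedded in $C(I^m)$ \cite[Prop. 1]{ns}.
A family $\cM$ of nonempty subsets of $M$ is called \emph{monotone} if it contains all supersets of each of its members. For such a family, put
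$$\Hb^m_\cM=\{\Omega\in\Hb^m:\ \Omega|_{\xb_U=\one}=0\ \mbox{for all}\ U\in\cM\},\qquad \xb_U=(x_j:j\in U).$$
For $1\le p<\infty$ we study the problem
\begin{gather}\label{ext}
\|\Omega\|_{\Hb^m}\to\min,\qquad \Omega\in\Hb^m_\cM,\quad \int_{I^m}|\Omega(\xb)|^p\,d\xb=1.
\end{gather}

We use the same letter for a kernel and its integral operator. Let
$$K(x,\xi)=\min(x,\xi),\qquad k(x,\xi)=x\xi,\qquad b=K-k,$$
and let a subscript $U$ denote the tensor product over $j\in U$. The space $\Hb^1$ is the orthogonal sum of the multiples of $x$
and the functions vanishing at $1$, with reproducing kernels $k$ and $b$. Hence $\Hb^m$ is the orthogonal sum of $2^m$ subspaces
with reproducing kernels $k_Ub_{U^c}$, $U\subset M$. This decomposition is well known, cf. \cite{deh, cab}.
A function vanishes on $\{\xb_V=\one\}$ if and only if all its components with $U\supset V$ vanish. Thus $\Hb^m_\cM$ has the reproducing kernel
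\begin{gather}\label{G}
\cG=\cG_\cM=\sum_{U\notin\cM}k_Ub_{U^c},
\end{gather}
so that $(\Omega,\cG f)=\la\Omega,f\ra$ for $\Omega\in\Hb^m_\cM$ and $f\in L_1(I^m)$. Formula (\ref{G}) is the Green function of \cite[Th. 1]{ns}
after the substitution $K=k+b$. By duality,
\begin{gather}\label{gamma}
\gamma_p:=\max_{0\ne\Omega\in\Hb^m_\cM}\frac{\|\Omega\|_p^2}{\|\Omega\|^2_{\Hb^m}}
=\sup_{\|f\|_{p'}\le1}\la f,\cG f\ra=\|\cG\|_{p'\to p}.
\end{gather}

The kernel $\cG\ge b_M$ is positive inside the cube. By Jentzsch's theorem, a symmetric square-integrable kernel that is positive almost everywhere
has a simple largest eigenvalue, with a positive eigenfunction. We denote the eigenvalues of $\cG$ by $\lambda_1>\lambda_2\ge\ldots$, so that $\lambda_1=\gamma_2$.
The following facts are standard.

\begin{proposition}
(a) Problem {\rm(\ref{ext})} has a solution. Up to sign, every solution is positive inside $I^m$ and satisfies
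\begin{gather}\label{euler}
\gamma_p\Omega=\cG(\Omega^{p-1}).
\end{gather}
(b) For $1\le p\le2$ the solution is unique up to sign.
\end{proposition}

\begin{proof}
(a) Existence follows from the compact embedding. If $\Omega$ is a solution and $f=|\Omega|^{p-1}\sign\Omega$, then $\|f\|_{p'}=1$ and
$$1=(\Omega,\cG f)^2\le\gamma_p^{-1}\la f,\cG f\ra\le\gamma_p^{-1}\la|f|,\cG|f|\ra\le1.$$
Hence $f$ has constant sign and $\cG f=\gamma_p\Omega$.

(b) For $p=1$, use (\ref{euler}). For $1<p\le2$ and a positive solution $\Omega$, the function $\rho=\Omega^p$ maximizes
$\iint\cG(\xb,\xib)(\rho(\xb)\rho(\xib))^{1/p'}d\xb\,d\xib$ among probability densities. Since $p'\ge2$, the function $(st)^{1/p'}$ is concave for $s,t>0$,
and strictly so on segments that do not lie on a ray from the origin. Two maximizing densities are therefore proportional, and so equal.
\end{proof}

The quantities that we shall estimate are
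\begin{align*}
\delta_m&=\min_\cM\,(1-\lambda_2/\lambda_1),\\
p_m&=\inf\{p:\ \mbox{for some $\cM$, problem (\ref{ext}) has two positive solutions}\},
\end{align*}
where $\cM$ runs over the monotone families and $\inf\emptyset=\infty$.

We need two elementary tools. Call a function on $I^m$ \emph{separately concave} if it is continuous, nonnegative and concave in each variable.
By (\ref{G}), this is the case for $\cG(\cdot,\xib)$, and for $\cG f$ when $f\ge0$. Put $d(\xb)=\prod_j\min(x_j,1-x_j)$.
For $p\ge2$ and bounded nonnegative kernels $T,S$, put
$$[T,S]_p=\sup\{\|Ty\cdot Sz\|_{p/2}:\ y,z\ge0,\ \|y\|_{p'}\le1,\ \|z\|_{p'}\le1\}.$$

\begin{proposition}
(a) Let $y,z$ be separately concave. Then $y\ge\|y\|_\infty d$, $\|y\|_\infty\le12^{m/2}\|y\|$, and
\begin{gather}\label{conc}
\int_{I^m}yz\,d^{\,\tau}\ge(1-24\tau)^m\int_{I^m}yz,\qquad 0\le\tau\le1/24.
\end{gather}
(b) We have $[T\otimes T',S\otimes S']_p\le[T,S]_p\,[T',S']_p$.
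\end{proposition}

\begin{proof}
(a) For $m=1$, concavity gives $y\ge\|y\|_\infty d$. Since $\int d^{\,2}=1/12$ and $\int(1-d^{\,\tau})\le\tau\int\log(1/d)\le2\tau$, we get
$\int yz(1-d^{\,\tau})\le2\tau\|y\|_\infty\|z\|_\infty\le24\tau\int yz$. For $m>1$, apply these inequalities to one variable at a time.

(b) Fix the second variable $x'$. By Minkowski's inequality, the $L_{p/2}$-norm of $(T\otimes T')y\cdot(S\otimes S')z$ in the first variable is at most
$[T,S]_p\,T'Y(x')\,S'Z(x')$, where $Y(\xi')=\|y(\cdot,\xi')\|_{p'}$ and $Z(\xi')=\|z(\cdot,\xi')\|_{p'}$. Now take the norm in $x'$.
\end{proof}

\begin{remark}
Let $\cM'$ and $\cM''$ be monotone families on disjoint index sets $M'$ and $M''$. Then $\cG_{\cM'}\otimes\cG_{\cM''}$ is the Green function of the monotone family
$\{U:U\cap M'\in\cM'\ \mbox{or}\ U\cap M''\in\cM''\}$, and the eigenvalues multiply. For $p\ge2$ the constants $\gamma_p$ multiply as well, by Proposition 2(b) and the equality
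$[\cG,\cG]_p=\gamma_p^2$. Hence a tensor product of solutions of (\ref{ext}) is again a solution. Taking $\cG_{\cM''}=b$, we get $\delta_{m+1}\le\delta_m$ and $p_{m+1}\le p_m$.
\end{remark}

\section{The spectral gap and the uniqueness range of the problem}

Our first theorem applies to all boundary conditions at once.

\begin{theorem}
There are numbers $\varepsilon_m\in[0,2]$, $\varepsilon_m\to0$, such that the following holds for every $m\ge2$ and every monotone family $\cM$.

(a) $1-\lambda_2/\lambda_1\ge(2-\varepsilon_m)\kap^m$.

(b) If $2<p\le2+(2-\varepsilon_m)\kap^m$, then the equation $u=\cG_\cM(u^{p-1})$ has exactly one continuous nonnegative solution $u\not\equiv0$.
In particular, the solution of {\rm(\ref{ext})} is unique up to sign.
\end{theorem}

For even $m$, split $M$ into the halves $L=\{1,\ldots,m/2\}$ and $R=M\setminus L$, and put
$$\cM_*=\{U\subset M:\ U\cap L\ne\emptyset,\ U\cap R\ne\emptyset\}.$$
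In other words, $\Omega$ must vanish on the faces $\{x_i=x_j=1\}$ with $i\in L$ and $j\in R$. The problem is invariant under the involution
$Jf(\xb_L,\xb_R)=f(\xb_R,\xb_L)$. Put $\beta=\pi^6/1260=0.7630\ldots$ and note that $\kap^2<\beta<\kap$.

\begin{theorem}
There is an absolute constant $C$ such that the following holds for $\cM=\cM_*$ and all sufficiently large even $m$.

(a) $1-\lambda_2/\lambda_1\le2\kap^m+C\beta^m$.

(b) If $2+2\kap^m+C\beta^m<p<\infty$, then no solution of {\rm(\ref{ext})} is $J$-invariant. In particular, there are at least two positive solutions.
\end{theorem}

Together, the two theorems give
\begin{gather}\label{main}
\delta_m\sim p_m-2\sim2\Big(\frac8{3\pi}\Big)^m,\qquad m\to\infty,\quad m\ \mbox{even}.
\end{gather}
For odd $m$, Remark 1 shows that $\delta_m/\kap^m$ and $(p_m-2)/\kap^m$ lie between $2-o(1)$ and $3\pi/4+o(1)$. We do not determine the constant in this case.

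In the proofs $m$ is large unless stated otherwise, and the constants $c,C>0$ are absolute. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $m\to\infty$ and
are uniform in $\cM$, $p$ and all functions involved.

\subsection{The lower bound}

We work in the orthogonal basis
$$\psi_{\lb}(\xb)=\prod_{j=1}^m\psi_{l_j}(x_j),\quad \lb\in\mathbb{N}^m,\qquad \psi_l(x)=(-1)^{l+1}\frac{\sqrt2}{l}\sin\pi lx.$$
Write $f=\sum\hat f(\lb)\psi_{\lb}$ and $w(\lb)=\|\psi_{\lb}\|^2=\prod_jl_j^{-2}$. Since $x=\sqrt2\,\pi^{-1}\sum_l\psi_l(x)$,
the one-dimensional operators act on a sequence of coefficients $(y_l)$ by
\begin{gather}\label{act}
(\pi^2by)_l=l^{-2}y_l,\qquad(\pi^2ky)_l=2\sum_{i\ge1}i^{-2}y_i.
\end{gather}
Thus all the operators $k_Ub_{U^c}$ have nonnegative matrices in this basis.

The numbers $\alpha_l=3l^2/(4l^2-1)$ are proportional to the coefficients of $\sin(\pi x/2)$. They satisfy $\alpha_1=1$, $3/4<\alpha_l\le4/5$ for $l\ge2$, and
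\begin{gather}\label{alpha}
l^{-2}\alpha_l=4\alpha_l-3,\qquad\sum_{l\ge1}l^{-2}\alpha_l=\frac32,\qquad\sum_{l\ge1}l^{-2}\alpha_l^2=\frac{9\pi^2}{64}=\kap^{-2}.
\end{gather}
For $0\le\eta\le1/3$, let $\cC_\eta$ be the convex cone of all $f\in L_2(I^m)$ with the following property: every sequence $(y_l)$ obtained from $\hat f$
by fixing all indices but one satisfies
\begin{gather}\label{cone}
y_1\ge y_2\ge\ldots\ge0,\qquad y_l\le(1+\eta)\alpha_ly_1,\quad l\ge2.
\end{gather}
For $\eta=1/3$ the second condition follows from the first one. Put $A=\cG/\lambda_1$. This is a positive semidefinite contraction of $L_2(I^m)$.

\begin{lemma}
(a) $A\,\cC_\eta\subset\cC_{\eta/8}$.

(b) If $f\ge0$ and $\|f\|\le1$, then $\|A^{2m}f-f_0\|\le Cm4^{-m}$ for some $f_0\in\cC_{8^{-m}}$.
\end{lemma}

\begin{proof}
(a) Let $(y_l)$ satisfy (\ref{cone}) with $y_1=1$. By (\ref{act}), the sequences $by$ and $Ky$ are nonnegative and nonincreasing, and $by$ satisfies (\ref{cone}) with $\eta=0$.
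By (\ref{alpha}), $s:=2\sum_ii^{-2}y_i\le3+\eta$. For $l\ge2$ the first fraction below increases with $s$, so
\begin{align*}
\frac{(Ky)_l}{(Ky)_1}=\frac{l^{-2}y_l+s}{1+s}&\le\frac{(1+\eta)(4\alpha_l-3)+3+\eta}{4+\eta}\\
&=\alpha_l+\frac{\eta(3\alpha_l-2)}{4+\eta}\le\Big(1+\frac\eta8\Big)\alpha_l.
\end{align*}
Now fix $j\in M$. Since $\cM$ is monotone, each term of (\ref{G}) with $j\in U$ can be paired with the term indexed by $U\setminus\{j\}$.
This gives $\cG=K\otimes\cG'+b\otimes\cG''$, where $K$ and $b$ act on the $j$th variable and $\cG',\cG''$ have nonnegative matrices.
Hence for $f\in\cC_\eta$ the coefficients of $\cG f$ satisfy (\ref{cone}) in the $j$th index, with $\eta/8$ in place of $\eta$.

(b) The $m$th power $\cG^m$ of the operator $\cG$ is a sum of tensor products of words of length $m$ in the letters $k$ and $b$. A word containing $k$ has a kernel
$(b^re)(x)h(\xi)$, where $e(x)=x$, $r\ge0$ and $h\ge0$. Since $|\sin\pi lx|\le l\sin\pi x$, the remaining word has the kernel
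$$b^m(x,\xi)=\sum_{l\ge1}\frac{2\sin\pi lx\,\sin\pi l\xi}{(\pi l)^{2m}}=\pi^{-2m}\psi_1(x)\psi_1(\xi)\big(1+O(4^{-m})\big).$$
Replace this word everywhere by $\pi^{-2m}\psi_1(x)\psi_1(\xi)$. The resulting kernel $\widetilde\cG$ satisfies $|\widetilde\cG-\cG^m|\le Cm4^{-m}\cG^m$ pointwise.
The functions $b^re$ and $\psi_1$ have nonnegative nonincreasing coefficients, so $\widetilde\cG f\in\cC_{1/3}$. By (a), we can take $f_0=\lambda_1^{-m}A^m\widetilde\cG f$.
\end{proof}

Let $\nu(\lb)$ be the number of indices $j$ with $l_j>1$. The next lemma shows that the cosine of the angle between two elements of $\cC_0$ is at least $\kap^m$,
even after the terms with large $\nu(\lb)$ are damped.

\begin{lemma}
If $f,g\in\cC_\eta$, then
$$\sum_{\lb}(5/6)^{\nu(\lb)}\,\hat f(\lb)\hat g(\lb)w(\lb)\ge\Big(\frac{\kap}{1+\eta}\Big)^m\|f\|\,\|g\|.$$
\end{lemma}

\begin{proof}
Let $m=1$, and let $(y_l)$ and $(z_l)$ satisfy (\ref{cone}) with $y_1=z_1=1$. Denote by $s$ and $t$ the norms of their tails $(y_l)_{l\ge2}$ and $(z_l)_{l\ge2}$
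in $\ell_2$ with weight $l^{-2}$. We may assume that $s\ge t$. Both tails are nonnegative combinations of indicators of the sets $\{2\le l\le a\}$, $2\le a\le\infty$.
The cosine of the angle between two such indicators is at least $\frac12(\pi^2/6-1)^{-1/2}>3/5$. By the triangle inequality, $\sum_{l\ge2}l^{-2}y_lz_l\ge3st/5$.
Also, $1+s^2\le(1+\eta)^2\kap^{-2}$ by (\ref{alpha}). Therefore
$$\Big(1+\frac56\sum_{l\ge2}\frac{y_lz_l}{l^2}\Big)^2\ge\Big(1+\frac{st}2\Big)^2\ge1+t^2\ge\frac{\kap^2}{(1+\eta)^2}(1+s^2)(1+t^2),$$
as required.

For $m>1$, apply this to the sum over $l_1$. We are left with the same sum in $m-1$ indices for the arrays
$(\sum_{l_1}l_1^{-2}\hat f(\lb)^2)^{1/2}$ and $(\sum_{l_1}l_1^{-2}\hat g(\lb)^2)^{1/2}$. Each inequality in (\ref{cone}) compares just two nonnegative entries,
so these arrays inherit (\ref{cone}), and induction applies.
\end{proof}

\begin{lemma}
(a) If $|U|\le m/4$ for all $U\notin\cM$, then $\la Af,Ag\ra\ge1.15^{-m}\|Af\|\,\|Ag\|$ for all $f,g\in\cC_{1/3}$.

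(b) Otherwise, $\la\psi_{\lb},A\psi_{\lb'}\ra\le2e^{-cm}w(\lb)w(\lb')$ for all $\lb,\lb'$.
\end{lemma}

\begin{proof}
(a) Let $U\notin\cM$ and $h=k_Ub_{U^c}f$. By (\ref{act}) and the monotonicity of $\hat f$, we have $0\le\hat h(\lb)\le\hat h(\one)\prod_{j\notin U}l_j^{-2}$.
Since $\zeta(2)\zeta(6)^3<1.15^4$,
$$\|h\|^2\le\zeta(2)^{|U|}\zeta(6)^{m-|U|}\,\hat h(\one)^2\le1.15^m\,\hat h(\one)^2.$$
Summing the norms over $U$ gives $\|Af\|\le1.15^{m/2}\widehat{Af}(\one)$, and likewise for $g$. It remains to use $\la Af,Ag\ra\ge\widehat{Af}(\one)\widehat{Ag}(\one)$.

(b) By (\ref{act}), $\pi^{2m}\la\psi_{\lb},\cG\psi_{\lb'}\ra\le w(\lb)w(\lb')\sum_{U\notin\cM}2^{|U|}$. We compare the last sum with $\Lambda=\pi^{2m}\lambda_1$.
There is $V\notin\cM$ with $|V|>m/4$. Since $\cG\ge K_Vb_{V^c}$, $\|K\|=4/\pi^2$ and $\|b\|=1/\pi^2$, we have $\Lambda\ge2^{m/2}$. As $9/8<2^{1/4}$, this gives
$$\sum_{|U|\le m/16}2^{|U|}\le16^{m/16}\sum_{U\subset M}8^{-|U|}=2^{m/4}(9/8)^m\le e^{-cm}\Lambda.$$
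For the other sets, take the unit vector $y=\psi_1\cos t+2\psi_2\sin t$. Then $\pi^2\la y,ky\ra=2a_1$ and $\pi^2\la y,by\ra=a_2$, where
$$a_1=(\cos t+\tfrac12\sin t)^2,\qquad a_2=1-\tfrac34\sin^2t.$$
Fix $t>0$ so small that $a_1>1>a_2$ and $a_1a_2^{15}>1$. Testing $\cG$ on $y^{\otimes m}$ gives
$$\Lambda\ge\sum_{U\notin\cM}(2a_1)^{|U|}a_2^{m-|U|}\ge(a_1a_2^{15})^{m/16}\sum_{U\notin\cM,\ |U|>m/16}2^{|U|}.$$
Adding the two estimates proves (b).
\end{proof}

For nonnegative functions that decay slowly under $A$, Lemmas 1 and 2 bound $\la f,A^ng\ra$ from below by about $\kap^m$. The main step is to gain a factor equal to the number of iterations.

\begin{proposition}
Let $N=m^2$. If $f,g\ge0$ and $\|f\|,\|g\|\le1$, then
$$\max_{1\le n\le N}\la f,A^ng\ra\ge N\kap^m\big(\|A^Nf\|\,\|A^Ng\|-o(1)\big).$$
\end{proposition}

\begin{proof}
Denote the maximum by $E_0$, and put $\sigma=\|A^Nf\|\,\|A^Ng\|\le1$. We may assume that $E_0\le N\kap^m$. Take $f_0$ and $g_0$ from Lemma 1(b), and put
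$f_i=A^if_0$, $g_i=A^ig_0$ and $N'=N-4m$. All the functions $f_i,g_i$ lie in $\cC_{8^{-m}}$. Since $A$ is a contraction,
\begin{gather}\label{E}
\la f_i,g_j\ra\le E:=E_0+Cm4^{-m},\qquad\|f_i\|\,\|g_j\|\ge\sigma-o(1),\qquad i+j\le N'.
\end{gather}
Here $E\le2N\kap^m$, and it suffices to show that $E\ge N\kap^m(\sigma-o(1))$.

In case (a) of Lemma 3 we have $E\ge1.15^{-m}\|f_1\|\,\|g_1\|$. This is enough, because $1.15\,\kap<1$.

In case (b), let $\Gamma=\{\lb:\nu(\lb)\le\sqrt m\}$, and let $\Pi$ be the orthogonal projection onto the closed span of the $\psi_{\lb}$, $\lb\in\Gamma$.
By Lemma 2 and (\ref{E}), for $0\le i\le N'$,
\begin{gather}\label{first}
\la f_i,\Pi g_{N'-i}\ra\ge\kap^m(\sigma-o(1))-(5/6)^{\sqrt m}E\ge\kap^m(\sigma-o(1)).
\end{gather}
Expand $\la f_0,A^{N'}g_0\ra$ in the basis $(\psi_{\lb})$ as a sum over paths $(\lb_0,\ldots,\lb_{N'})$. All paths have nonnegative weights.
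If a path visits $\Gamma$ exactly $Z$ times, then $1\ge Z-\binom Z2$. Summing this inequality with the weights, we obtain
\begin{gather}\label{bonf}
E\ge\sum_{i=0}^{N'}\la f_i,\Pi g_{N'-i}\ra-\sum_{0\le i<j\le N'}\la\Pi f_i,A^{j-i}\,\Pi g_{N'-j}\ra.
\end{gather}

It remains to show that the second sum is negligible. We have
$$\sum_{\lb\in\Gamma}w(\lb)=\sum_{s\le\sqrt m}\binom ms(\zeta(2)-1)^s\le(m+1)^{\sqrt m}.$$
If $h\in\cC_{1/3}$, then $0\le\hat h(\lb)\le\hat h(\one)$, and Lemma 3(b) gives
$$\la\Pi h,A\Pi h\ra\le q_m\hat h(\one)^2,\qquad q_m=2e^{-cm}(m+1)^{2\sqrt m}.$$
Since $0\le A^{j-i}\le A$ as quadratic forms, the Cauchy inequality bounds each term of the second sum in (\ref{bonf}) by
$$q_m\,\hat f_i(\one)\,\hat g_{N'-j}(\one)\le q_m\la f_i,g_{N'-j}\ra\le q_mE.$$
The whole sum is therefore at most $N^2q_mE=o(\kap^m)$. Now (\ref{first}) and (\ref{bonf}) give the claim, as $N'\sim N$.
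\end{proof}

For the nonlinear equation we need a gap estimate that tolerates a weight.

\begin{proposition}
Let $0\le\tau\le m^{-4}$, and let $D$ be a measurable function with $d^{\,\tau}\le D\le1$. Then the two largest eigenvalues $\mu_1>\mu_2$ of the operator $S=D^{1/2}\cG D^{1/2}$ satisfy
$$\delta:=1-\mu_2/\mu_1\ge(2-o(1))\kap^m.$$
\end{proposition}

\begin{proof}
An eigenfunction $v=v_+-v_-$ belonging to $\mu_2$ changes sign. Put
$$f=\frac{v_+}{\|v_+\|},\qquad g=\frac{v_-}{\|v_-\|},\qquad s=\frac{\|v_-\|}{\|v_+\|},\qquad t_n=\la f,S^ng\ra\ge0.$$
Taking the scalar product of $S^nv=\mu_2^nv$ with $v_+$ and with $v_-$ gives
\begin{gather}\label{diag}
\la f,S^nf\ra=\mu_2^n+st_n,\qquad\la g,S^ng\ra=\mu_2^n+s^{-1}t_n.
\end{gather}
Hence $2\mu_1^n\ge\la f+g,S^n(f+g)\ra\ge2\mu_2^n+4t_n$. Since $\mu_1\le\lambda_1$, it follows that
\begin{gather}\label{tn}
t_n\le\tfrac12(\mu_1^n-\mu_2^n)\le\tfrac12\,n\delta\lambda_1^n.
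\end{gather}

By (\ref{conc}), the kernel of $\cG D\cG$ lies between $(1-24\tau)^m\cG^2$ and $\cG^2$. Removing the inner factors $D$ one at a time, we get the pointwise inequalities between kernels
\begin{gather}\label{comp}
(1-24\tau)^{mn}D^{1/2}\cG^nD^{1/2}\le S^n\le D^{1/2}\cG^nD^{1/2},\qquad n\ge1.
\end{gather}
The normalized positive eigenfunction $\phi$ of $\cG$ is separately concave, so that
$$\mu_1=\|\cG^{1/2}D\cG^{1/2}\|\ge\lambda_1\int D\phi^2\ge(1-24\tau)^m\lambda_1.$$
Note also that $(1-24\tau)^{mN}=1-o(1)$ for $N=m^2$.

We may assume that $\delta\le2\kap^m$. Then (\ref{diag}) and (\ref{comp}) give
$$\|A^ND^{1/2}f\|^2\ge\lambda_1^{-2N}\la f,S^{2N}f\ra\ge(\mu_2/\lambda_1)^{2N}=1-o(1),$$
and the same holds for $g$. On the other hand, by (\ref{tn}) and (\ref{comp}),
$$\la D^{1/2}f,A^nD^{1/2}g\ra\le\tfrac12(1+o(1))N\delta,\qquad1\le n\le N.$$
Proposition 3, applied to $D^{1/2}f$ and $D^{1/2}g$, yields $\delta\ge(2-o(1))\kap^m$.
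\end{proof}

\begin{proof}[Proof of Theorem 1]
For any finite number of values of $m$ we may take $\varepsilon_m=2$, so let $m$ be large. Part (a) is Proposition 4 with $D\equiv1$.

Let $p=2+\epsilon$, where $0<\epsilon\le2\kap^m$. By (\ref{euler}), each positive solution $\Omega$ of (\ref{ext}) gives the solution $u=\gamma_p^{-1/\epsilon}\Omega$ of $u=\cG(u^{1+\epsilon})$.
Suppose that this equation has two distinct nontrivial nonnegative solutions $u_1,u_2$. They are separately concave and positive inside the cube. By the symmetry of $\cG$,
$\int u_1u_2(u_1^\epsilon-u_2^\epsilon)=0$, so $v=u_1-u_2$ changes sign. Moreover,
$$v=\cG(D_0v),\qquad D_0=(1+\epsilon)\int_0^1(tu_1+(1-t)u_2)^\epsilon\,dt.$$
Thus $S_0=D_0^{1/2}\cG D_0^{1/2}$ has a sign-changing eigenfunction with eigenvalue $1$. Its second eigenvalue is therefore at least $1$.

Put $\bar u=(u_1+u_2)/2$. Dropping the smaller of $u_1,u_2$ from the integrand, and using Jensen's inequality, we find
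$$\bar u^\epsilon\le D_0\le(1+\epsilon)\bar u^\epsilon.$$
By the convexity of $t^{1+\epsilon}$ we have $\cG(\bar u^{1+\epsilon})\le\bar u$, whence $S_0(D_0^{1/2}\bar u)\le(1+\epsilon)D_0^{1/2}\bar u$.
Taking the scalar product with the positive eigenfunction shows that the first eigenvalue of $S_0$ is at most $1+\epsilon$. So the relative gap of $S_0$ is less than $\epsilon$.

By Proposition 2(a) and the inequality $d\le1/4$, the function $D=D_0/((1+\epsilon)\|\bar u\|_\infty^\epsilon)$ satisfies
$d^{\,2\epsilon}\le d^{\,\epsilon}/(1+\epsilon)\le D\le1$. Since $2\epsilon\le m^{-4}$, Proposition 4 applies and gives $\epsilon>(2-o(1))\kap^m$. This proves (b).
\end{proof}

\begin{remark}
In fact $p_m>2$ for every $m\ge2$. Relations (\ref{diag}) and (\ref{tn}) hold for all $m$ and all $\tau\le2$. Put $y=\cG(D^{1/2}f)$ and $z=\cG(D^{1/2}g)$.
Then $\|y\|_\infty\ge\|Sf\|\ge\mu_2$, and likewise for $z$, so $t_2=\int Dyz\ge\mu_2^2\int d^{\,4}=80^{-m}\mu_2^2$. The last proof now shows that non-uniqueness with $\epsilon\le1$
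requires $(1+\epsilon)^2\ge1+2\cdot80^{-m}$. Together with Theorem 1, this gives $\min(\delta_m,p_m-2)\ge c\kap^m$ for all $m\ge2$.
\end{remark}

\subsection{The example}

Let $m$ be even and $\cM=\cM_*$. A set lies outside $\cM_*$ exactly when it is contained in $L$ or in $R$. By (\ref{G}),
$$\cG=K_Lb_R+b_LK_R-b_M=\lambda_*(P+Q-P_0),\qquad\lambda_*=(2/\pi^2)^m,$$
where $P=K_Lb_R/\lambda_*$, $Q=JPJ$ and $P_0=b_M/\lambda_*$. We have $\|P_0\|=2^{-m}$. The operator $P$ has the simple eigenvalue $1$ with the unit eigenfunction
$$\varphi(\xb)=2^{m/2}\prod_{j\in L}\sin\frac{\pi x_j}2\prod_{j\in R}\sin\pi x_j,$$
and the rest of its spectrum lies in $[0,1/4]$. Since $2\int_0^1\sin(\pi x/2)\sin\pi x\,dx=\kap$,
$$\la\varphi,J\varphi\ra=\kap^m.$$
From (\ref{act}) we get $\tr b^3=1/945$, $\tr kb^2=2/945$ and $\tr k^2b=7/945$. Hence $\tr Kb^2=1/315$, $\tr K^2b=4/315$, and
$\tr QPQ=\lambda_*^{-3}(2/315)^m=\beta^m$. Put $\vartheta=\beta^{m/2}\ge\kap^m$. As $P^2\le P$, we obtain
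\begin{gather}\label{PQ}
\|QPQ\|\le\vartheta^2,\qquad\|PQ\|\le\vartheta.
\end{gather}
As quadratic forms, $P\le P+Q-P_0\le P+Q$ and $(P+Q)^2\le P+Q+2\vartheta$. Therefore
\begin{gather}\label{l1}
\lambda_*\le\lambda_1\le(1+2\vartheta)\lambda_*.
\end{gather}

\begin{lemma}
Let $h=Jh$ and $u=(P+Q-P_0)h$. If $\|u\|=1$ and $\|h-u\|\le\rho$, where $\vartheta\le\rho\le1$, then $\la Ph,Qh\ra=\frac12\kap^m+O(\rho^2)$.
\end{lemma}

\begin{proof}
We have $\|h\|\le2$ and $h=Ph+Qh+z$ with $\|z\|\le3\rho$. Put $P'=P-\la\cdot,\varphi\ra\varphi$. Then $\|P'\|\le1/4$, and (\ref{PQ}) also holds with $P'$ in place of $P$.
Write $Ph=a\varphi+y$, where $a=\la h,\varphi\ra$ and $y=P'h$. Then $Qh=aJ\varphi+Jy$ and
$$y=P'y+P'Qh+P'z.$$
This identity gives $\|y\|=O(\rho)$. Since $J\varphi=QJ\varphi$, it also gives
$$\la y,J\varphi\ra=\la y+z,P'QJ\varphi\ra+\la h,QP'QJ\varphi\ra=O(\rho^2).$$
Hence $\la Ph,Qh\ra=a^2\kap^m+O(\rho^2)$. Finally, $\|u-a(\varphi+J\varphi)\|=O(\rho)$, so $a^2=\frac12+O(\rho)$.
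\end{proof}

To cover all $p>2$ at once we also need a cruder estimate.

\begin{lemma}
The numbers $r_p=[K,b]_p/(\|K\|_{p'\to p}\|b\|_{p'\to p})$ satisfy $r:=\sup_{2\le p<\infty}r_p<1$.
\end{lemma}

\begin{proof}
By the Cauchy inequality, $r_p\le1$. Let $y,z\ge0$ lie in the unit ball of $L_{p'}(0,1)$. Then $Ky$ and $bz$ are $1$-Lipschitz, $Ky$ is nondecreasing,
$Ky(x)\le x$ and $bz(x)\le x(1-x)$. In particular, $[K,b]_p\le4/27$. Testing (\ref{gamma}) on $x$ and on $\min(x,1-x)$ gives
$\liminf_{p\to\infty}\|K\|_{p'\to p}\|b\|_{p'\to p}\ge1/4$. Thus $\limsup_{p\to\infty}r_p\le16/27$.

Suppose that $r=1$. Then there are $p_i\to p<\infty$ and functions $y_i,z_i$ as above such that
$$\|Ky_i\cdot bz_i\|_{p_i/2}\sim\|K\|_{p_i'\to p_i}\|b\|_{p_i'\to p_i},\qquad i\to\infty.$$
The right-hand side is at least $\|Ky_i\|_{p_i}\|bz_i\|_{p_i}$, and at least $4/\pi^4$. Along a subsequence, $Ky_i\to Y$ and $bz_i\to Z$ uniformly, and then
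$\|YZ\|_{p/2}=\|Y\|_p\|Z\|_p>0$. So $Y$ and $Z$ are proportional and nonzero. This is impossible, since $Y$ is nonnegative and nondecreasing, while $Z(1)=0$.
\end{proof}

\begin{proof}[Proof of Theorem 2]
Let $p=2+\epsilon\ge2$, and suppose that (\ref{ext}) has a $J$-invariant solution. For $p=2$ this is true by Proposition 1. Let $u$ be the multiple of this solution
with $u\ge0$ and $\|u\|=1$. By (\ref{euler}),
\begin{gather}\label{h}
u=(P+Q-P_0)h,\qquad h=Jh=\lambda_*\gamma_p^{-1}\|u\|_p^{-\epsilon}\,u^{1+\epsilon}.
\end{gather}
By (\ref{G}), the three functions $P_0h$, $(P-P_0)h$ and $(Q-P_0)h$ are nonnegative and mutually orthogonal in $\Hb^m_\cM$. Their sum is $u$.
Hence the function $v=Ph-Qh=-Jv$ belongs to $\Hb^m_\cM$ and satisfies
\begin{gather}\label{v}
(u,v)=0,\qquad\|v\|_{\Hb^m}\le\|u\|_{\Hb^m},\qquad u^2-v^2\le4\,Ph\cdot Qh.
\end{gather}
The last inequality holds because $u^2-v^2=(2Ph-P_0h)(2Qh-P_0h)$.

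(a) For $p=2$, (\ref{v}) gives $\|v\|^2\le\lambda_2\|v\|^2_{\Hb^m}\le\lambda_2/\lambda_1$, and so $1-\lambda_2/\lambda_1\le4\la Ph,Qh\ra$.
By (\ref{l1}) and (\ref{h}), Lemma 4 applies with $\rho=2\vartheta$. This proves (a).

(b) Let $\epsilon>0$. The extremality of $u$ and (\ref{v}) give $\int|u+tv|^p\le(1+t^2)^{p/2}\int u^p$ for all $t$. Comparing the second derivatives at $t=0$,
we find $(1+\epsilon)\int u^\epsilon v^2\le\int u^p$. By (\ref{v}), this implies
\begin{gather}\label{second}
\frac{\epsilon}{1+\epsilon}\int_{I^m}u^p\le4\int_{I^m}u^\epsilon\,Ph\cdot Qh.
\end{gather}

We first show that $\epsilon$ is exponentially small. Since $\cG\ge K_Lb_R$, we have $\gamma_p^2\ge(\|K\|_{p'\to p}\|b\|_{p'\to p})^m$.
Also, $\|h\|_{p'}=\lambda_*\gamma_p^{-1}\|u\|_p$. By Proposition 2(b),
$$\|Ph\cdot Qh\|_{p/2}\le\lambda_*^{-2}\,[K,b]_p^m\,\|h\|_{p'}^2\le r_p^m\|u\|_p^2.$$
H\"older's inequality in (\ref{second}) now gives
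\begin{gather}\label{crude}
\frac{p-2}{p-1}\le4r_p^m.
\end{gather}
This step is valid for every even $m$. For large $m$, Lemma 5 yields $\epsilon=O(r^m)$.

We can now estimate $h-u$. By Proposition 2(a),
$$1\le\|u\|_p^p\le\|u\|_\infty^\epsilon\le12^{m\epsilon/2}=1+O(m\epsilon).$$
Furthermore, $\lambda_1\le\gamma_p=\|u\|_p^2/\|u\|^2_{\Hb^m}\le\lambda_1\|u\|_p^2$. We also have $|u^{1+\epsilon}-u|\le\epsilon$ where $u\le1$, and
$|u^{1+\epsilon}-u|=O(m\epsilon)u$ where $u>1$. Together with (\ref{l1}) and (\ref{h}), these estimates give $\|h-u\|=O(\vartheta+m\epsilon)$.
By (\ref{second}) and Lemma 4,
$$\epsilon\le(1+O(m\epsilon))\big(2\kap^m+O(\beta^m+m^2\epsilon^2)\big).$$
Since $m^2\epsilon\to0$, it follows that $\epsilon=O(\kap^m)$. Substituting this back and using $\kap^2<\beta$, we get $\epsilon\le2\kap^m+O(\beta^m)$.

For larger $\epsilon$, therefore, no solution is $J$-invariant. If $\Omega$ is a positive solution, then $J\Omega$ is another one.
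\end{proof}

\begin{remark}
Inequality (\ref{crude}) gives explicit examples. Let $p=4$. We have $\|K(x,\cdot)\|_4^4=x^4(1-4x/5)$ and $\|b(x,\cdot)\|_4^4=x^4(1-x)^4/5$.
By the inequalities of H\"older and Jensen,
$$[K,b]_4^2\le\frac1{\sqrt5}\int_0^1x^4(1-x)^2\sqrt{1-4x/5}\,dx\le\frac1{105\sqrt{10}}.$$
The test functions $\sin(\pi x/2)$ and $\sin\pi x$ give $\|K\|_{4/3\to4}\|b\|_{4/3\to4}\ge6/\pi^4$. Hence $r_4<0.891$ and $4r_4^{16}<2/3$.
So for $p=4$, $\cM=\cM_*$ and every even $m\ge16$, problem (\ref{ext}) has at least two positive solutions.
\end{remark}

\section{Connection to tests of independence}

In this section the margins are assumed known, and hence may be taken uniform. We use the model of \cite[Sec. 4]{ns}. The sample is drawn from a copula $F_\theta$, $\theta\ge0$,
whose density satisfies
\begin{gather}\label{dqm}
\big\|\sqrt{f_\theta}-1-\tfrac12\theta\dot f_0\big\|=o(\theta),\qquad\theta\to0,
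\end{gather}
with a nonzero score $\dot f_0\in L_2(I^m)$. The dependence function $\dot F_0$ is the element of $\Hb^m$ whose mixed derivative is $\dot f_0$.
We test $\theta=0$ against $\theta>0$. The limits in $n$ and $\theta$ are taken with $m$ fixed.

\subsection{Asymptotic efficiency of $L_p$-tests}

For a nonempty monotone family $\cM$ and $1\le p<\infty$, put
$$\Phi_{\yb}(\xb)=\sum_{U\notin\cM}\ \prod_{j\in U}x_j\prod_{j\notin U}\big(\mathbb{I}(y_j\le x_j)-x_j\big),\qquad
T_n=\Big\|\frac1n\sum_{i=1}^n\Phi_{\Xb_i}\Big\|_p.$$
Under $H_0$ the process $n^{-1/2}\sum_i\Phi_{\Xb_i}$ is centered and has covariance $\cG_\cM$; it is of the type mentioned in \cite[Remark 3]{ns}.
For even $p$, the statistic $T_n^p$ is the Cram\'er--von Mises-type statistic $B^p_{M,n}$ of \cite{ns} if $\cM=\{M\}$. It is their tied-down statistic
$\hat B^p_{m,n}$ if $\cM$ consists of all nonempty sets.

Let $\ell_n$ be the level attained by $T_n$. The lower and upper Bahadur slopes are the lower and upper limits of $-2n^{-1}\log\ell_n$ under $F_\theta$.
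Denote by $\mathcal{P}_\cM$ the orthogonal projection of $\Hb^m$ onto $\Hb^m_\cM$. The next statement is obtained by the usual argument, cf. \cite{nikbook}.

\begin{proposition}
Under {\rm(\ref{dqm})}, both slopes of $\{T_n\}$ are almost surely equal to
$$\theta^2\gamma_p^{-1}\|\mathcal{P}_\cM\dot F_0\|_p^2+o(\theta^2),\qquad\theta\to0.$$
\end{proposition}

\begin{proof}
The map $\yb\mapsto\Phi_{\yb}$ is continuous from $I^m$ to $L_p$, so the closed convex hull of its range is compact. On this hull the norm can be approximated uniformly, to any accuracy,
by the maximum of finitely many functionals $\la\cdot,g\ra$ with $\|g\|_{p'}\le1$. Under $H_0$ the variables $\la\Phi_{\Xb_i},g\ra$ are centered, are bounded by $2^m$,
and have variance $\la g,\cG g\ra\le\gamma_p$. By Bernstein's inequality,
$$\limsup_{n\to\infty}n^{-1}\log\Pb_{H_0}(T_n\ge t)\le-\frac{t^2}{2\gamma_p+2^mt},\qquad t>0.$$
If $\Omega$ is a positive solution of (\ref{ext}) and $g=\Omega^{p-1}$, the variance equals $\gamma_p$. Cram\'er's theorem then bounds the lower limit from below by
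$-(1+o(1))t^2/(2\gamma_p)$ as $t\to0$.

Under $F_\theta$, the law of large numbers gives $T_n\to\|\int\Phi_{\yb}f_\theta(\yb)\,d\yb\|_p$ almost surely. By (\ref{dqm}), $\|f_\theta-1-\theta\dot f_0\|_1=o(\theta)$.
Since $\Phi_{\yb}(\xb)$ is the mixed derivative of $\cG(\xb,\yb)$ in $\yb$,
$$\int_{I^m}\Phi_{\yb}(\xb)\dot f_0(\yb)\,d\yb=(\cG(\xb,\cdot),\dot F_0)=\mathcal{P}_\cM\dot F_0(\xb).$$
So the limit of $T_n$ is $\theta\|\mathcal{P}_\cM\dot F_0\|_p+o(\theta)$. The claim follows because $\Pb_{H_0}(T_n\ge t)$ is monotone in $t$.
\end{proof}

\subsection{Local asymptotic optimality of $L_p$-tests}

As in \cite[Sec. 4.2]{ns}, we compare the coefficient of $\theta^2$ with the Fisher information $\|\dot f_0\|^2$. The local efficiency is thus
$$\mathrm{eff}(\dot F_0)=\frac{\|\mathcal{P}_\cM\dot F_0\|_p^2}{\gamma_p\|\dot F_0\|^2_{\Hb^m}}\le1,$$
and a dependence function is called \emph{optimal} for the test if equality holds.

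\begin{theorem}
Let the margins be known, and consider the tests based on $T_n$ for monotone families $\cM$ that contain all sets of cardinality $m-1$. Let $\varepsilon_m$ and $C$ be as in Theorems 1 and 2.

(a) For every such $\cM$ and $1\le p\le2+(2-\varepsilon_m)\kap^m$, an optimal dependence function exists and is unique up to a factor. For $p=2$, the efficiency is at most
$1-(2-\varepsilon_m)\kap^m$ whenever the score is orthogonal to the optimal score.

(b) Let $m$ be even and sufficiently large, and let $\cM=\cM_*$. For $2+2\kap^m+C\beta^m<p<\infty$ there are at least two non-proportional optimal dependence functions.
For $p=2$, some alternative whose score is orthogonal to the optimal score has efficiency at least $1-2\kap^m-C\beta^m$.

(c) For each $2<p<\infty$ there is $m_0=m_0(p)$ such that, for every $m\ge m_0$, one of the tests has at least $2^{\lfloor m/m_0\rfloor}$ pairwise non-proportional optimal dependence functions.
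One can take $m_0(4)=16$.
\end{theorem}

\begin{proof}
By (\ref{gamma}), $\mathrm{eff}(\dot F_0)=1$ if and only if $\dot F_0$ is a multiple of a solution of (\ref{ext}). For $p=2$, the largest efficiency over scores orthogonal to the optimal one
is $\lambda_2/\lambda_1$, and it is attained at a second eigenfunction of $\cG$.

All these functions do arise from copulas. Each of them has the form $\Omega=\cG f$ with $f$ bounded, so its mixed derivative is bounded.
It also vanishes on $\{\xb_U=\one\}$ whenever $|U|=m-1$. Hence $F_\theta(\xb)=\prod_jx_j+\theta\Omega(\xb)$ is a copula for small $\theta$, and (\ref{dqm}) holds.

Part (a) now follows from Proposition 1 and Theorem 1. Part (b) follows from Theorem 2, since $\cM_*$ contains all sets of cardinality $m-1$ when $m\ge4$.

For (c), use (\ref{crude}) and Lemma 5 to choose an even $m_0\ge4$ for which the problem with $\cM_*$ has two positive solutions. By Remark 3, $m_0=16$ will do for $p=4$.
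Take the tensor product of $\lfloor m/m_0\rfloor$ copies of its Green function and of one kernel $b$ for each remaining variable. The corresponding family contains all sets of cardinality greater than $m/2$.
By Remark 1, it has at least $2^{\lfloor m/m_0\rfloor}$ positive solutions.
\end{proof}

\begin{remark}
Relation (\ref{main}) describes the class of all monotone families. For $m\ge4$ the family $\cM_*$ is not one of the families $\cM_V$ that correspond in \cite[Th. 2]{ns} to partly known margins.
Theorem 1 applies to those families, but we do not claim that it is sharp for them.
\end{remark}

\end{document}
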